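\documentclass{article}

\usepackage[left=3cm, right=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{\LARGE \bf A Short Proof that Marginal Cost Prices Are Optimal\\
in Homogeneous Networks with Mixed Vehicle Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When human--driven and autonomous vehicles share a road network, selfish routing
can lead to several equilibria with different social delays. Mehr and Horowitz
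proved that, for delay functions of the Bureau of Public Roads form, marginal
cost prices computed for each vehicle class at a social optimum make every
equilibrium optimal, provided that all links have the same degree of capacity
asymmetry. In this work, we give a short, self--contained proof of their theorem
in its full generality. The proof compares an equilibrium with the optimum
through one pair of inequalities for each class. It needs no auxiliary game,
Lagrange multipliers, outside uniqueness theorem, or accounting of the collected
revenue. Then, we give a network with one affine and one quadratic link which
shows that the assumption on capacity asymmetry cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Autonomous vehicles can follow one another more closely than human drivers can.
On a road that carries both, the delay therefore depends on the composition of
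the traffic as well as on its volume. A capacity model for such roads was
developed in~\cite{lazar2017capacity}. The ratio of the capacity of a road under
fully human--driven traffic to its capacity under fully autonomous traffic is
called its degree of capacity asymmetry.

Travelers who choose their own routes settle at a Wardrop
equilibrium~\cite{wardrop}, which need not minimize the total, or social, delay.
For one class of vehicles, the classical remedy is to charge each traveler for
the delay that it imposes on the others~\cite{pigou,beckmann}.
In~\cite{dafermos1973}, these marginal cost prices were extended to several
classes. They turn the social optimum into an equilibrium. However, with mixed
autonomy the social delay need not be convex and the equilibrium need not be
unique, so other, worse equilibria have to be ruled out.

In~\cite{mehr2019pricing}, Mehr and Horowitz ruled them out for homogeneous
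networks, i.e.\ networks whose links all have the same degree of capacity
asymmetry. Their theorem allows any topology, any number of origin--destination
pairs, and Bureau of Public Roads (BPR) delay functions of any degrees.
In~\cite{lazar2021role}, Lazar and Pedarsani gave a brief argument that removes
the homogeneity assumption, but only for affine delays. The original proof is
the only one that we know of for the full theorem.

In this paper, we prove the full theorem directly. The idea is that no class can
lower its cost, at the equilibrium link costs, by moving to its optimal routes,
and no class can lower the social delay by moving from the optimum toward its
equilibrium routes. These two facts force all link delays to be constant on the
segment that joins the two flows. The social delay is then affine on that
segment, and the same two facts make its slope zero.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:prior} describes the
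earlier proofs and the ideas that we borrow. Section~\ref{sec:prices} contains
the proof and an example showing that homogeneity cannot be dropped, and
Section~\ref{sec:concl} concludes.

\section{Nonatomic Routing Games}\label{sec:model}

We use the model of~\cite{mehr2019pricing}. A finite directed network $G$ has a
set of links $\LL$ and a set of origin--destination (O/D) pairs $\WW$. Each
$w\in\WW$ has a finite nonempty set of paths $\PP_w$, and
$\PP=\bigcup_{w}\PP_w$. The index $k\in\{h,a\}$ distinguishes human--driven from
autonomous vehicles, and $r_w^k\ge0$ is the demand of class $k$ for the pair $w$.
A flow $f=(f_p^k)$ is \emph{feasible} if
\begin{equation}\label{eq:feasible}
f_p^k\ge 0 \quad\text{and}\quad \sum_{p\in\PP_w}f_p^k=r_w^k
\qquad\text{for all } p,\ w,\ k.
\end{equation}
Note that these constraints are convex and do not couple the two classes.

The flow of class $k$ on link $l$ is $f_l^k=\sum_{p\ni l}f_p^k$. Every vehicle on
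link $l$ experiences the BPR delay
\begin{equation}\label{eq:delay}
e_l(f)=a_l+\gamma_l\left(\frac{f_l^h}{m_l}+\frac{f_l^a}{M_l}\right)^{\beta_l},
\end{equation}
where $a_l,\gamma_l>0$, the exponent $\beta_l$ is a positive integer, and
$0<m_l\le M_l$ are the capacities under fully human--driven and fully autonomous
traffic. The degree of capacity asymmetry of link $l$ is $\mu_l=m_l/M_l$. The
network is \emph{homogeneous} if all the $\mu_l$ have a common value $\mu$.

We write $f^k=(f_l^k)_{l\in\LL}$ and $e(f)=(e_l(f))_{l\in\LL}$ for the vectors of
link flows and link delays, and $\ip{y}{z}=\sum_{l\in\LL}y_lz_l$. The
\emph{social delay} is
\begin{equation}\label{eq:social}
J(f)=\sum_{p\in\PP}(f_p^h+f_p^a)\sum_{l\in p}e_l(f)=\ip{e(f)}{f^h+f^a}.
\end{equation}
It is a polynomial in the link flows, so it attains a minimum $J^*$ on the
compact set of feasible flows.

A vehicle of class $k$ pays a fixed price $\tau_l^k\ge0$ on link $l$. Its link
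and path \emph{costs} are
\begin{equation}\label{eq:cost}
c_l^k(f)=e_l(f)+\tau_l^k,\qquad c_p^k(f)=\sum_{l\in p}c_l^k(f),
\end{equation}
and we write $c^k(f)=(c_l^k(f))_{l\in\LL}$. Prices affect route choices but are
not counted in $J$. The resulting routing game is denoted by $(G,r,c)$.

\begin{definition}\label{def:eq}
A feasible flow $f$ is an \emph{equilibrium} of $(G,r,c)$ if each class uses
only its cheapest paths, that is,
\begin{equation}\label{eq:wardrop}
f_p^k\left(c_p^k(f)-c_{p'}^k(f)\right)\le0
\qquad\text{for all } k\in\{h,a\},\ w\in\WW,\ p,p'\in\PP_w .
\end{equation}
\end{definition}

Given a feasible flow $f^*$ that minimizes $J$, the \emph{marginal cost prices}
at $f^*$ are
\begin{equation}\label{eq:prices}
\tau_l^k=\left(f_l^{*h}+f_l^{*a}\right)\frac{\partial e_l}{\partial f_l^k}(f^*),
\qquad l\in\LL,\ k\in\{h,a\}.
\end{equation}

\section{Prior Work}\label{sec:prior}

The results in this section are recalled for comparison and credit. Our proof
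does not invoke any of them.

The proof in~\cite{mehr2019pricing} has four stages. First, the KKT conditions
are used to show that $f^*$ is an equilibrium under the
prices~\eqref{eq:prices}. Second, an auxiliary game is built in which the
autonomous demand is scaled by $\mu$, and equilibria are mapped into it. Third,
a uniqueness theorem of Altman and Kameda~\cite{altman} is applied to that game,
which shows that $f_l^h+\mu f_l^a$ is the same at all equilibria. Fourth, the
overall cost is expressed through the minimum O/D costs and split into social
delay and revenue, and the relation $\tau_l^a=\mu\tau_l^h$ is used to show that
the revenue is the same at all equilibria.

The work closest to ours in method is~\cite{lazar2021role}. For two classes, its
Theorem~1 gives the following.

\begin{proposition}[Lazar and Pedarsani]\label{prop:affine}
Suppose that $\beta_l=1$ for every link $l$. Then, under the
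prices~\eqref{eq:prices}, every equilibrium has social delay $J^*$, whether or
not the network is homogeneous.
\end{proposition}

Its proof tests the variational inequality of an equilibrium against $f^*$, as
we also do. It then uses the identity
$e_l(f)-e_l(f^*)=\nabla e_l(f^*)\cdot(f-f^*)$, which fails in general when
$\beta_l>1$. Example~\ref{ex:het} below shows that the conclusion can then fail
as well.

The variational inequality for traffic equilibria is due to Smith~\cite{smith}
and Dafermos~\cite{dafermos1980}, and subtracting two such inequalities is the
standard way to prove uniqueness. Adding the inequalities of different players
with positive weights goes back to Rosen~\cite{rosen}. The quantity
$f_l^h+\mu f_l^a$, and the fact that all equilibria agree on it, come
from~\cite{mehr2019pricing}. Our contribution is the shorter route: one pair of
inequalities per class replaces the first three stages above, and it also
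replaces the fourth once $J$ is seen to be affine between $f^*$ and any
equilibrium.

\section{Differentiated Prices}\label{sec:prices}

\subsection{Homogeneous Networks}

The following is Theorem~1 of~\cite{mehr2019pricing}.

\begin{theorem}[Mehr and Horowitz]\label{thm:main}
Let $(G,r,c)$ be a routing game with the delays~\eqref{eq:delay} and a
homogeneous degree of capacity asymmetry $\mu$. Let $f^*$ be any feasible flow
that minimizes the social delay, and let the prices be given
by~\eqref{eq:prices}. Then every equilibrium $f$ satisfies $J(f)=J^*$.
\end{theorem}

\begin{proof}
By the product rule applied to~\eqref{eq:social}, the choice~\eqref{eq:prices}
means that
\begin{equation}\label{eq:gradient}
\frac{\partial J}{\partial f_l^k}(f^*)=c_l^k(f^*).
\end{equation}
Let $f$ be an equilibrium, and put $d^k=f^k-f^{*k}$. For each class $k$, we have
\begin{equation}\label{eq:pair}
\ip{c^k(f)}{d^k}\ \le\ 0\ \le\ \ip{c^k(f^*)}{d^k}.
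\end{equation}
Indeed, the left side equals $\sum_{p}c_p^k(f)\,(f_p^k-f_p^{*k})$. It is at most
zero because $f$ and $f^*$ route the same demands, and $f$ uses only paths that
are cheapest for the costs $c_p^k(f)$. By~\eqref{eq:gradient}, the right side is
the derivative of $J$ at $f^*$ when class $k$ alone is moved linearly toward its
routing in $f$. It is at least zero because this move is feasible and $f^*$
minimizes $J$.

Subtracting the two sides of~\eqref{eq:pair} cancels the prices and leaves
$\ip{e(f)-e(f^*)}{d^k}\le0$. Add this inequality for $k=h$ to $\mu$ times this
inequality for $k=a$. In terms of the \emph{loads} $x=f^h+\mu f^a$ and
$x^*=f^{*h}+\mu f^{*a}$, the result is
\begin{equation}\label{eq:monotone}
\sum_{l\in\LL}\big(e_l(f)-e_l(f^*)\big)\,(x_l-x_l^*)\le0 .
\end{equation}
By homogeneity, $e_l(f)=a_l+\gamma_l(x_l/m_l)^{\beta_l}$, which is strictly
increasing in $x_l\ge0$. Hence, every term of~\eqref{eq:monotone} with
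$x_l\ne x_l^*$ is positive, and so $x=x^*$.

The loads are linear in the flow, so the loads and the delays are constant on the
segment from $f^*$ to $f$. In particular $c^k(f)=c^k(f^*)$, so the two sides
of~\eqref{eq:pair} coincide and are zero. Moreover, by~\eqref{eq:social}, $J$ is
affine on this segment, so its increment equals its derivative at $f^*$ along the
segment. By~\eqref{eq:gradient},
\[
J(f)-J(f^*)=\ip{c^h(f^*)}{d^h}+\ip{c^a(f^*)}{d^a}=0. \qedhere
\]
\end{proof}

\begin{remark}
The theorem is not vacuous, since $f^*$ is itself an equilibrium. To see this,
note that our argument for the right inequality in~\eqref{eq:pair} applies to
every feasible $f$. Given $p,p'\in\PP_w$, obtain $f$ from $f^*$ by moving all the
class $k$ flow on $p$ to $p'$. The inequality becomes
$0\le f_p^{*k}\big(c_{p'}^k(f^*)-c_p^k(f^*)\big)$, which is~\eqref{eq:wardrop}
for $f^*$.
\end{remark}

\begin{remark}
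The proof also covers finitely many classes with weights $\omega_k>0$ that do not
depend on the link, and delays $e_l=\phi_l(x_l)$, where
$x_l=\sum_k\omega_kf_l^k$ and each $\phi_l$ is differentiable and nondecreasing.
Adding the class inequalities with the weights $\omega_k$
gives~\eqref{eq:monotone}. Its terms are nonnegative, so they all vanish, and
thus $\phi_l(x_l)=\phi_l(x_l^*)$ for every $l$. Being nondecreasing, $\phi_l$ is
then constant between $x_l^*$ and $x_l$. The delays are therefore constant on the
segment from $f^*$ to $f$, which is all that the last paragraph of the proof
needs.
\end{remark}

\subsection{Heterogeneous Networks}

Homogeneity was used once, to make each delay a function of the load $x_l$
in~\eqref{eq:monotone}. It is remarked in~\cite{mehr2019pricing}, without an
example, that the theorem may fail otherwise. An affine example in which marginal
cost tolls fail appears in~\cite{lazar2020multitype}, but its tolls vary with the
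current flow. For the fixed prices~\eqref{eq:prices},
Proposition~\ref{prop:affine} shows that a counterexample must have a nonlinear
link. One quadratic link is enough.

\begin{example}\label{ex:het}
Let a single O/D pair with demands $r^h=r^a=1$ be joined by two parallel links
with delays
\[
e_1=22+\left(2f_1^h+f_1^a\right)^2,\qquad e_2=1+13f_2^h+11f_2^a .
\]
These have the form~\eqref{eq:delay}, with $\mu_1=1/2$ and $\mu_2=11/13$. For a
feasible flow, put $u=f_1^h+f_1^a-1$ and $v=2f_1^h+f_1^a-1$. The two links carry
total flows $1+u$ and $1-u$, and their delays are $e_1=22+(1+v)^2$ and
$e_2=14-9u-2v$. Therefore,
\[
J=37+(1+u)v^2+4uv+9u^2 .
\]
If $u\ge-\frac12$, then $J\ge37+\frac12(v+4u)^2+u^2$. If $u<-\frac12$, then
$v\le2u+1<0$, so $uv>0$, and $J>37$ because $1+u\ge0$. Hence $J^*=37$, and it is
attained only at $u=v=0$, where all autonomous vehicles take link~1 and all
human--driven vehicles take link~2.

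The prices~\eqref{eq:prices} are $(\tau_1^h,\tau_1^a)=(4,2)$ and
$(\tau_2^h,\tau_2^a)=(13,11)$. Each class pays $9$ more on link~2 than on link~1,
so every feasible flow with $e_1-e_2=9$ is an equilibrium. The feasible flow with
$f_1^h=\frac34$ and $f_1^a=0$ has $e_1=\frac{97}{4}$ and $e_2=\frac{61}{4}$. It
is thus an equilibrium, but its social delay is $37+\frac14>J^*$.
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

We gave a direct proof of the theorem of Mehr and Horowitz that, in a homogeneous
mixed--autonomy network with BPR delays, marginal cost prices make every
equilibrium socially optimal. The proof uses only the definition of an
equilibrium, the first derivative of the social delay at the optimum, and the
monotonicity of the delays. We also showed that without homogeneity the
conclusion can fail on two links, one of them quadratic. A natural next step is
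to bound the excess social delay under these prices in terms of the exponents
$\beta_l$ and the spread of the ratios $\mu_l$.

\end{document}
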